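\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tabularx}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\intK}{\operatorname{int}(\mathcal{K})}
\newcommand{\Reg}{\operatorname{Reg}_T}

\begin{document}

\title{An Elementary Regret Analysis for Bandit Optimization with Globally Perturbed Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An Elementary Regret Analysis for Perturbed Convex Bandits}
\institute{}
\maketitle

\begin{abstract}
We revisit adversarial bandit optimization on a Euclidean ball, where smooth convex losses are perturbed after each action under a total budget. Cheng, Hatano, and Takimoto bounded the expected regret of their algorithm SS-SCRiBLe in this model, using the theory of self-concordant barriers and smoothed surrogate losses.

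We give a short proof that uses neither. A single inequality for the barrier, obtained from a quadratic identity and the Cauchy--Schwarz inequality, controls both the linearized regret and the effect of the perturbations. The nonlinearity of the losses is handled by one comparison at an independent random point.

The proof is self-contained, covers every positive learning rate, and gives the original theorem with smaller constants.

\keywords{Bandit optimization \and Logarithmic barrier \and Smooth convex losses \and Adversarial perturbations}
\end{abstract}

\section{Introduction}

In bandit convex optimization, a learner plays a sequence of points from a convex set and sees one value of each loss function~\cite{flaxman,lattimore}. For smooth losses, follow-the-regularized-leader (FTRL) with a barrier regularizer and a one-point gradient estimate has expected regret $\widetilde{\mathcal O}(T^{2/3})$ over $T$ rounds~\cite{saha}.

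Cheng, Hatano, and Takimoto~\cite{cheng-convex} showed that this approach tolerates departures from convexity. Their losses are defined on a Euclidean ball and have the form
\[
f_t=h_t+\sigma_t .
\]
Here $h_t$ is convex and smooth, and the perturbations $\sigma_t$, which may react to the current action, have total size at most $C$. Their main theorem bounds the expected regret of an algorithm called SS-SCRiBLe. With their tuning, the bound is $\widetilde{\mathcal O}(T^{2/3}+\sqrt C\,T^{2/3})$.

The proof in~\cite{cheng-convex}, which is the only one we know, uses nine lemmas. Six are taken from the literature: four properties of self-concordant barriers, an FTRL inequality, and a result on smoothed functions. The regret is then transferred from $h_t$ to a smoothed surrogate, which creates three approximation errors.

In this paper, we prove the same theorem, for the same algorithm and under the same assumptions, from three short lemmas. Beyond basic facts about convex functions, we use only the Cauchy--Schwarz inequality and the divergence theorem. The contributions are the following.
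\begin{itemize}
\item We replace self-concordance theory by one inequality with a parameter $\eps\in[0,1]$ (Lemma~\ref{lem:barrier}). When $\eps$ is the normalized learning rate, the inequality telescopes to the linearized regret bound. When $\eps=1$, it bounds the effect of a perturbation.
\item We remove the surrogate loss and its error terms. The played point is compared directly with the comparator, through the gradient of $h_t$ at an independent point of the sampling ellipsoid (Lemma~\ref{lem:round}).
\item We obtain the bound for every learning rate $\eta>0$, with smaller constants in two of its terms (Theorem~\ref{thm:main}).
\end{itemize}

\section{Related Work}

\paragraph{Barrier methods for bandit optimization.}
Abernethy et al.~\cite{abernethy} introduced SCRiBLe for linear losses. Lattimore~\cite{lattimore} gives a textbook treatment of FTRL with self-concordant barriers. The usual analysis either bounds the distance between consecutive iterates, as in~\cite{cheng-convex}, or bounds a Bregman divergence from below. The second route charges $-\eps-\log(1-\eps)$ for a step of dual local norm $\eps$, and this diverges as $\eps\to1$. Our inequality charges $2\eps^2$ on all of $[0,1]$, plus a term that telescopes. The summation in Lemma~\ref{lem:linear} is otherwise standard FTRL bookkeeping; see~\cite[Chapter~7]{orabona}.

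Direct calculations with particular regularizers have been used before. Bubeck et al.~\cite{bubeck} treat linear bandits on the ball with a different regularizer. Rakhlin and Sridharan~\cite{rakhlin} use the present barrier for the logarithmic loss. Dai et al.~\cite{dai} remove the step-size restriction for the logarithmic barrier on the simplex.

\paragraph{Smooth convex losses and one-point estimates.}
The identity that recovers an averaged gradient from function values on a sphere was used for bandits by Flaxman et al.~\cite{flaxman}. Its ellipsoidal form underlies the work of Saha and Tewari~\cite{saha} and Hazan and Levy~\cite{hazan}. These analyses interpret the estimate as the gradient of a surrogate loss, a viewpoint formalized by Hu et al.~\cite{hu}. We keep the identity, but combine it with the classical three-point inequality for smooth convex functions. Devolder et al.~\cite{devolder} use the same principle to treat a gradient at a shifted point as an inexact oracle.

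\paragraph{Perturbed bandit models.}
The model, the algorithm, and the form of the regret bound are those of~\cite{cheng-convex}, which builds on the linear case~\cite{cheng-linear}. From these papers we also take the idea of bounding the effect of a perturbation by its size times a local diameter of the shrunk set. Di and Gu~\cite{di} study post-action corruptions for adversarial linear bandits. Table~\ref{tab:comparison} compares our proof with that of~\cite{cheng-convex}.

\begin{table}[t]
\centering
\caption{Ingredients of the two proofs.}
\label{tab:comparison}
\scriptsize
\setlength{\tabcolsep}{4pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabularx}{\linewidth}{|>{\raggedright\arraybackslash}p{0.22\linewidth}|>{\raggedright\arraybackslash}X|>{\raggedright\arraybackslash}p{0.27\linewidth}|}
\hline
\textbf{Step} & \textbf{Cheng et al.~\cite{cheng-convex}} & \textbf{This work}\\
\hline
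Linearized regret & Cited FTRL lemma, and a movement bound derived from a cited gradient inequality & Inequality~\eqref{eq:key}, summed over the rounds\\
\hline
Local diameter & Cited comparison of the local norm with a gauge, and a symmetry argument & Inequality~\eqref{eq:key} at $\eps=1$\\
\hline
Feasibility and size of the barrier & Two cited properties of self-concordant barriers & Read off from the formula for the barrier\\
\hline
Nonlinear losses & Cited smoothing lemma, and a four-term decomposition & Inequality~\eqref{eq:three}, averaged\\
\hline
\end{tabularx}
\end{table}

\section{Preliminaries}

We fix the notation and recall the model of~\cite{cheng-convex}.

\subsection{Notation}

Let $\|\cdot\|$ be the Euclidean norm, and let $\K=\{x\in\Real^d:\|x\|\le D\}$ with $D\ge1$. For $\delta\in(0,1)$, put $\K_\delta=(1-\delta)\K$. We write $\mathbb S$ and $\mathbb B$ for the unit sphere and the closed unit ball of $\Real^d$. Expectation conditional on the first $t-1$ rounds is written $\E_t$.

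\subsection{The Logarithmic Barrier}

Put $s(x)=D^2-\|x\|^2$, and define $\R(x)=-\log(s(x)/D^2)$ on $\intK$. This is the barrier of~\cite{cheng-convex} plus a constant, which does not affect the algorithm. We have $\R\ge\R(0)=0$ and
\begin{equation}\label{eq:derivatives}
\nabla\R(x)=\frac{2x}{s(x)},\qquad
\nabla^2\R(x)=\nabla\R(x)\nabla\R(x)^\top+\frac{2I}{s(x)}\succeq\frac{2I}{D^2}.
\end{equation}
The local norm at $x$ and its dual are
\[
\|v\|_x=\sqrt{v^\top\nabla^2\R(x)v},\qquad
\|g\|_x^*=\sqrt{g^\top[\nabla^2\R(x)]^{-1}g}.
\]
They satisfy $|g^\top v|\le\|g\|_x^*\|v\|_x$.

\subsection{Problem Setting}

Differentiable functions $h_1,\dots,h_T:\K\to\Real$ are fixed before play starts. Each is $G$-Lipschitz, convex, and $\beta$-smooth. The last two conditions mean that
\begin{equation}\label{eq:smooth}
0\le h_t(y)-h_t(z)-\nabla h_t(z)^\top(y-z)\le\frac\beta2\|y-z\|^2
\qquad(y,z\in\K).
\end{equation}
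In round $t$, the learner plays $y_t\in\K$. The adversary sees $y_t$ and picks a function $\sigma_t:\K\to\Real$. The learner is then told the number $f_t(y_t)$, where $f_t=h_t+\sigma_t$. On every run of the game, $|f_t|\le L$ on $\K$ for a constant $L>0$, and
\begin{equation}\label{eq:budget}
\sum_{t=1}^T|\sigma_t(z_t)|\le C\qquad\text{for all }z_1,\dots,z_T\in\K .
\end{equation}
With $w$ a minimizer of $\sum_t f_t$ over $\K$, the regret is
\[
\Reg=\sum_{t=1}^Tf_t(y_t)-\sum_{t=1}^Tf_t(w).
\]

\section{Main Results}

We recall the algorithm, state the bound, and compare it with the original statement.

\subsection{SS-SCRiBLe}

Algorithm~\ref{alg} runs FTRL on the shrunk ball $\K_\delta$. It explores on an ellipsoid of local radius $b$ around the current iterate.

\begin{algorithm}[h]
\caption{Shrunk and Scaled SCRiBLe (SS-SCRiBLe)~\cite{cheng-convex}}
\label{alg}
\begin{algorithmic}[1]
\Require $T$, $\eta>0$, $\delta\in(0,1)$, $b\in(0,1]$
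\State $x_1\gets0$, the minimizer of $\R$
\For{$t=1,\dots,T$}
\State $\A_t\gets b[\nabla^2\R(x_t)]^{-1/2}$
\State Sample $\mu_t$ uniformly on $\mathbb S$, independently of the past
\State Play $y_t=x_t+\A_t\mu_t$ and form $g_t=d\,f_t(y_t)\A_t^{-1}\mu_t$
\State $x_{t+1}\gets\arg\min_{x\in\K_\delta}\bigl\{\eta\sum_{\tau=1}^tg_\tau^\top x+\R(x)\bigr\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent
The definition of $\A_t$ and~\eqref{eq:derivatives} give, for every $v\in\mathbb B$,
\begin{equation}\label{eq:A}
\|\A_tv\|_{x_t}\le b\le1,\qquad
\|\A_tv\|^2\le\frac{b^2D^2}{2},\qquad
\|\A_t^{-1}\mu_t\|_{x_t}^*=\frac1b .
\end{equation}

\subsection{Regret Bound}

\begin{theorem}\label{thm:main}
Let $\eta>0$, $b\in(0,1]$, $\delta\in(0,1)$, and $\gamma=\max\{\delta,1/T\}$. Then SS-SCRiBLe plays only points of $\K$, and
\begin{equation}\label{eq:main}
\E[\Reg]\le\frac{b^2\beta D^2T}{2}+\frac{2\eta Td^2L^2}{b^2}+\frac{\log(1/\gamma)}{\eta}
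+\frac{2dC}{b\delta}+\gamma TGD+2C .
\end{equation}
In particular, if $\delta=\sqrt{CdD/T}\le2/3$, $\eta=T^{-2/3}(dDL)^{-1}\sqrt{\log(1/\gamma)}$, and $b=T^{-1/6}D^{-1}$, then
\begin{equation}\label{eq:tuned}
\begin{aligned}
\E[\Reg]\le{}&\frac{\beta T^{2/3}}2+3T^{2/3}dDL\sqrt{\log T}+2T^{2/3}\sqrt{CdD}\\
&+\max\{1,\sqrt{TCdD}\}\,GD+2C .
\end{aligned}
\end{equation}
\end{theorem}

\paragraph{Difference from the original statement.}
Theorem~1 of~\cite{cheng-convex} assumes $\delta\le2/3$. Its first bound is~\eqref{eq:main} with the third and fourth terms replaced by
\[
\frac{2\log(1/\gamma)}{\eta}
\qquad\text{and}\qquad
(4+4\sqrt2)\,\frac{dC}{b}\Bigl(\frac1\delta-1\Bigr).
\]
These are at least as large as ours, because $2/\delta\le6(1/\delta-1)$ for $\delta\le2/3$. Its second bound is~\eqref{eq:tuned} with coefficients $4$ and $4+4\sqrt2$ in the second and third terms. Hence Theorem~\ref{thm:main} implies both bounds.

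\paragraph{Difference from the original proof.}
Three delicate points in~\cite{cheng-convex} do not arise below. First, the movement bound there needs $\eta\|g_t\|_{x_t}^*\le1/2$, which the theorem does not assume. Second, the surrogate loss at the comparator may involve values of $h_t$ outside $\K$. Third, $w$ can depend on the learner's randomness through the perturbations, so it cannot be treated as a constant under $\E_t$. We allow every $\eta>0$, evaluate $h_t$ only in $\K$, and pass to a deterministic comparator.

\section{Technical Lemmas and Proof of the Main Theorem}

The three lemmas concern the barrier, the update, and the gradient estimate, in that order.

\subsection{Useful lemmas}

\begin{lemma}\label{lem:barrier}
Let $x\in\intK$. Every $z\in\Real^d$ with $\|z-x\|_x\le1$ lies in $\intK$. For every $z\in\intK$ and $\eps\in[0,1]$,
\begin{equation}\label{eq:key}
\nabla\R(x)^\top(z-x)+\eps\|z-x\|_x\le2\eps^2+(1-\eps^2)\bigl(\R(z)-\R(x)\bigr).
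\end{equation}
\end{lemma}

\begin{proof}
Put $a=\nabla\R(x)^\top(z-x)$ and $k=\|z-x\|^2/s(x)$. By~\eqref{eq:derivatives} and by expanding $\|z\|^2$ around $x$,
\[
r:=\|z-x\|_x=\sqrt{a^2+2k},\qquad q:=\frac{s(z)}{s(x)}=1-a-k .
\]
If $r\le1$ and $z\ne x$, then $a<1$ and $2q=(1-a)^2+1-r^2>0$. This proves the first claim.

Now let $z\in\intK$, so that $q>0$. Then $2-a>0$ and
\[
(2-a)^2=a^2+4k+4q\ge r^2+4q .
\]
Apply the Cauchy--Schwarz inequality to $(r,2\sqrt q)$ and the unit vector $(\eps,\sqrt{1-\eps^2})$. Since $\sqrt q\ge1+\log\sqrt q$, we get
\[
2-a-\eps r\ge2\sqrt{1-\eps^2}\sqrt q\ge2(1-\eps^2)\sqrt q\ge(1-\eps^2)(2+\log q).
\]
This is~\eqref{eq:key}, because $\log q=\R(x)-\R(z)$. \qed
\end{proof}

\noindent
By~\eqref{eq:A} and the first claim, the ellipsoid $x_t+\A_t\mathbb B$ lies in $\intK$. In particular, $y_t$ is feasible. For $x,z\in\K_\delta$, inequality~\eqref{eq:key} with $\eps=1$ gives
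\begin{equation}\label{eq:diameter}
\|z-x\|_x\le2+\frac{2\|x\|(D+\|x\|)}{D^2-\|x\|^2}=\frac{2D}{D-\|x\|}\le\frac2\delta .
\end{equation}
Applied to consecutive iterates, the same inequality bounds the linearized regret.

\begin{lemma}\label{lem:linear}
Suppose that $\eta\|g_t\|_{x_t}^*\le\eps\le1$ for all $t$. Then, for every $u\in\K_\delta$,
\[
\eta\sum_{t=1}^Tg_t^\top(x_t-u)\le2\eps^2T+\R(u).
\]
\end{lemma}

\begin{proof}
Let $\theta_t=-\eta\sum_{\tau<t}g_\tau$ and $\Delta_t=x_{t+1}-x_t$. The point $x_t$ minimizes $\R(x)-\theta_t^\top x$ over $\K_\delta$, so first-order optimality gives $\theta_t^\top\Delta_t\le\nabla\R(x_t)^\top\Delta_t$. By~\eqref{eq:key},
\[
\theta_{t+1}^\top\Delta_t\le\nabla\R(x_t)^\top\Delta_t+\eps\|\Delta_t\|_{x_t}
\le2\eps^2+(1-\eps^2)\bigl(\R(x_{t+1})-\R(x_t)\bigr).
\]
We sum by parts, using $\eta g_t=\theta_t-\theta_{t+1}$ and $\theta_1=0$. Then $\R(x_1)=0$ and the minimality of $x_{T+1}$ give
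\begin{align*}
\eta\sum_{t=1}^Tg_t^\top(x_t-u)
&=\sum_{t=1}^T\theta_{t+1}^\top\Delta_t+\theta_{T+1}^\top(u-x_{T+1})\\
&\le2\eps^2T+(1-\eps^2)\R(x_{T+1})+\R(u)-\R(x_{T+1}).
\end{align*}
The claim follows because $\R\ge0$. \qed
\end{proof}

\noindent
The last lemma concerns $\bar g_t=d\,h_t(y_t)\A_t^{-1}\mu_t$, the estimate with the perturbation of round $t$ removed.

\begin{lemma}\label{lem:round}
For every deterministic $u\in\K$,
\[
\E_t[h_t(y_t)]-h_t(u)\le\E_t\bigl[\bar g_t^\top(x_t-u)\bigr]+\frac{b^2\beta D^2}2 .
\]
\end{lemma}

\begin{proof}
Let $z=x_t+\A_tv$, where $v$ is uniform on $\mathbb B$ and independent of everything else. Subtracting the lower bound in~\eqref{eq:smooth} for $(u,z)$ from the upper bound for $(y_t,z)$ gives
\begin{equation}\label{eq:three}
h_t(y_t)-h_t(u)\le\nabla h_t(z)^\top(y_t-u)+\frac\beta2\|y_t-z\|^2 .
\end{equation}
Given the past, $y_t$ and $z$ are independent, and both have mean $x_t$. So the first term on the right has conditional mean $\E_t[\nabla h_t(z)]^\top(x_t-u)$, and by~\eqref{eq:A},
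\[
\E_t\|y_t-z\|^2=\E_t\|\A_t\mu_t\|^2+\E_t\|\A_tv\|^2\le b^2D^2 .
\]

It remains to show that $\E_t[\nabla h_t(z)]=\E_t[\bar g_t]$. The function $\varphi(\xi)=h_t(x_t+\A_t\xi)$ is convex and differentiable near $\mathbb B$, hence continuously differentiable there. The divergence theorem states that $\int_{\mathbb B}\nabla\varphi(\xi)\,\mathrm d\xi=\int_{\mathbb S}\varphi(\mu)\mu\,\mathrm dS(\mu)$. The area of $\mathbb S$ is $d$ times the volume of $\mathbb B$, so this reads
\[
\A_t\,\E_t[\nabla h_t(z)]=d\,\E_t[h_t(y_t)\mu_t].
\]
Multiplying by $\A_t^{-1}$ finishes the proof. \qed
\end{proof}

\subsection{Proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Put $\eps=\eta dL/b$. By~\eqref{eq:A}, we have $\eta\|g_t\|_{x_t}^*\le\eps$. If $\eps>1$, then $\Reg\le2LT\le2LT\eps d/b$. This is the second term of~\eqref{eq:main}, and the other terms are nonnegative. We may therefore assume that $\eps\le1$.

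Fix a minimizer $w^*$ of $\sum_th_t$ over $\K$, and let $u=(1-\gamma)w^*$. This point is deterministic and lies in $\K_\delta$. It satisfies
\[
\|u-w^*\|\le\gamma D,\qquad
\R(u)\le-\log\bigl(1-(1-\gamma)^2\bigr)\le\log\frac1\gamma .
\]
Apply the budget~\eqref{eq:budget} along $(y_t)$ and at $w$. Since $\sum_th_t(w)\ge\sum_th_t(w^*)\ge\sum_th_t(u)-\gamma TGD$, we obtain
\[
\Reg\le\sum_{t=1}^T\bigl(h_t(y_t)-h_t(u)\bigr)+\gamma TGD+2C .
\]
By Lemma~\ref{lem:round},
\begin{equation}\label{eq:reduction}
\E[\Reg]\le\E\Bigl[\sum_{t=1}^T\bar g_t^\top(x_t-u)\Bigr]+\frac{b^2\beta D^2T}2+\gamma TGD+2C .
\end{equation}
Next, $\|\bar g_t-g_t\|_{x_t}^*=d|\sigma_t(y_t)|/b$ by~\eqref{eq:A}, and $\|x_t-u\|_{x_t}\le2/\delta$ by~\eqref{eq:diameter}. Hence, on every run, Lemma~\ref{lem:linear} and~\eqref{eq:budget} give
\begin{align*}
\sum_{t=1}^T\bar g_t^\top(x_t-u)
&\le\sum_{t=1}^Tg_t^\top(x_t-u)+\frac{2d}{b\delta}\sum_{t=1}^T|\sigma_t(y_t)|\\
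&\le\frac{2\eta Td^2L^2}{b^2}+\frac{\log(1/\gamma)}\eta+\frac{2dC}{b\delta}.
\end{align*}
Substituting into~\eqref{eq:reduction} proves~\eqref{eq:main}.

For the stated parameters, the first term of~\eqref{eq:main} is $\beta T^{2/3}/2$. The second and third add up to $3T^{2/3}dDL\sqrt{\log(1/\gamma)}$, and $\log(1/\gamma)\le\log T$. The fourth is $2T^{2/3}\sqrt{CdD}$. Finally, $\gamma T=\max\{1,\sqrt{TCdD}\}$. This proves~\eqref{eq:tuned}. \qed
\end{proof}

\begin{remark}
The tuning degenerates in two cases, and~\eqref{eq:tuned} holds in both. If $C=0$, it gives $\delta=0$. We then read $\K_0$ as $\intK$, where the iterates exist because $\R$ tends to infinity at the boundary. Since $\bar g_t=g_t$, the proof gives~\eqref{eq:main} without its fourth term. If $T=1$, the tuning gives $\gamma=1$ and $\eta=0$. The only action does not depend on $\eta$, and $\log(1/\gamma)=0$, so we let $\eta\downarrow0$ in~\eqref{eq:main}.
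\end{remark}

\section{Conclusion}

We have given a self-contained proof of the regret bound of Cheng, Hatano, and Takimoto, valid for every positive learning rate and with smaller constants. One barrier inequality handles both the FTRL update and the perturbations, and one three-point inequality handles the nonlinear losses. Lemma~\ref{lem:barrier} uses the quadratic equation of the ball, which is the setting of the original theorem, whereas several lemmas of~\cite{cheng-convex} hold for general barriers. It would be interesting to know which other barriers satisfy an inequality like~\eqref{eq:key} up to $\eps=1$.

\end{document}
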